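# On the Set Covering Polytope: Facet Coefficients and Chvátal Rank for Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Ng showed that the facets of the set covering polytope with coefficients and right-hand side in {0,1,2} are all obtained in one round of Chvátal's procedure. We determine how many rounds are needed for the whole polytope in two standard random models, as the number $n$ of columns grows.

In the sparse model, each $r$-set of columns is a row independently, where $r\ge2$ is fixed and a column has $\lambda/(r-1)$ ones on average. With high probability, the Chvátal rank is at most 1 for fixed $\lambda<1$, and is $\Theta(n^2)$ for fixed $\lambda>1$. The latter is the largest order possible in the unit cube. It persists after all valid inequalities with integer coefficients up to $2^{\gamma n}$ are added, for some $\gamma=\gamma(r,\lambda)>0$.

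In the dense model, we show that almost every $n\times n$ 0-1 matrix has Chvátal rank $n^{1+o(1)}$ and a facet with a coefficient of size $2^{n^{1+o(1)}}$.

## 1. Introduction

Given an $m\times n$ 0-1 matrix $A$, the set covering problem is

$$\text{(SC)}\qquad \min\{cx \mid Ax\ge1,\ x\in\{0,1\}^n\}.$$

Its feasible points are called *covers*. We write

$$P(A)=\{x\in[0,1]^n\mid Ax\ge1\},$$

and $P_I(A)$ for the convex hull of the covers. We identify each row with the set of columns in which it has a 1. When every row has at least two columns, $P_I(A)$ is full dimensional, and we write its facets with relatively prime integer coefficients.

If $ax\ge\beta$ is valid for a rational polytope $Q$ and $a$ is integer, then $ax\ge\lceil\beta\rceil$ is a *Chvátal cut* for $Q$ [5]. The points of $Q$ satisfying all such cuts form the *elementary closure* $Q'$. Let $Q^{(j)}$ be the result of $j$ successive closures. The *rank* of $Q$ is the least $j$ for which $Q^{(j)}$ is the integer hull of $Q$. Finally, $P_K(A)$ denotes $P(A)$ strengthened by all valid inequalities for $P_I(A)$ whose coefficients are integers of absolute value at most $K$.

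The following facts are known.

1. Every valid inequality for $P_I(A)$ with coefficients in $\{0,1,2\}$ and right-hand side 2 holds on $P(A)'$. The analogous statement fails for every larger right-hand side (Balas and Ng [1]).
2. For fixed $k$, an extended formulation of polynomial size implies all valid inequalities with coefficients and right-hand side in $\{0,\dots,k\}$ [3], [11].
3. Every rational polytope in $[0,1]^n$ has rank $O(n^2)$ (Del Pia [8], improving on [10]). Rothvoß and Sanità [15] attained this order with a knapsack polytope enlarged by one fractional vertex. The earlier lower bounds of Chvátal, Cook and Hartmann [6], for stable sets, set covering and other problems, are at most linear in the dimension.
4. If $F$ is a face of a rational polytope $Q$, then $F'=Q'\cap F$ [17, Chapter 23].
5. If every column of $A$ has at most two ones, then $P(A)$ has rank at most 1 (Edmonds and Johnson [9]).

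Facts 1 and 2 make it natural to approach $P_I(A)$ through inequalities with small coefficients and low rank. Fact 3 limits this approach only for specially built polytopes. In this paper we ask how far it goes for a typical matrix. Below, *whp* means with probability tending to 1 as $n\to\infty$.

For sparse matrices there is a sharp threshold (Theorem 4.1). Fix $r\ge2$ and $\lambda>0$, and let each $r$-set of columns be a row independently with probability

$$p=\frac{\lambda}{(r-1)\binom{n-1}{r-1}}. \tag{1.1}$$

For $r=2$ this is vertex covering in a random graph of average degree $\lambda$. Whp the rank of $P(A)$ is at most 1 if $\lambda<1$, and is $\Theta(n^2)$ if $\lambda>1$. In the second case even $P_K(A)$ has rank $\Theta(n^2)$, for some $K$ exponential in $n$.

For a uniformly random $n\times n$ 0-1 matrix and any fixed $\eta>0$, whp the rank lies between $n^{1-\eta}$ and $O(n\log^2 n)$, and some facet has a coefficient of at least $2^{n^{1-\eta}}$ (Theorem 5.1). This happens although every minimal cover has only $O(\log n)$ columns.

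Both theorems concern the whole polytope, not a particular cost vector. We do not treat the critical value $\lambda=1$.

One cannot obtain these bounds by simply locating a known hard example inside $A$. A sparse random matrix has very few short cycles, and a dense one is unlikely to contain a given square submatrix of order much above $\log n$. We therefore design structures that fit each model at nearly full size. Section 2 gives three general lemmas. Section 3 builds hard graphs that become trees when 18 vertices are deleted. Section 4 finds these graphs on a face of a sparse random instance. Section 5 treats dense matrices by a different construction.

## 2. Coefficients and Chvátal Rank

The first lemma is standard. Large facet coefficients are used to bound the rank from below in [4] and [2].

**Lemma 2.1.** *$P(A)^{(j)}$ is described by integer inequalities with coefficients of absolute value at most $n^j$.*

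*Proof.* Let $Q=\{x\mid Bx\ge b\}$, where $B,b$ are integer and the entries of $B$ are at most $K$ in absolute value. Every undominated cut has the form $uBx\ge\lceil ub\rceil$, where $u\ge0$ has at most $n$ nonzero entries. It is the sum of $\lfloor u\rfloor Bx\ge\lfloor u\rfloor b$ and the cut with multipliers $u-\lfloor u\rfloor$. The latter has coefficients at most $nK$ in absolute value. Now use induction on $j$. ▌

The next lemma adapts the scaling argument of Eisenbrand and Schulz [10].

**Lemma 2.2.** *Suppose $A$ has no zero row and every minimal cover has at most $s$ columns. Then every valid inequality $\alpha x\ge\beta$ with $\alpha\in\{0,\dots,2^B-1\}^n$ holds on $P(A)^{(2n+2sB)}$.*

*Proof.* Let $\alpha^h=\lfloor\alpha/2^h\rfloor$, and let $\beta_h$ be the minimum of $\alpha^hx$ over $P_I(A)$. This minimum is attained by a minimal cover, so $2\beta_{h+1}\le\beta_h\le2\beta_{h+1}+s$.

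Let $I_0$ be $0\ge0$. For $h=B-1,\dots,0$ in turn, list the inequalities $\alpha^hx\ge\gamma$ for $\gamma=2\beta_{h+1}+1,\dots,\beta_h$. This gives valid inequalities $I_1,\dots,I_T$ with $T\le sB$. For $x\ge0$, the last one implies $\alpha x\ge\beta$. Moreover, if $I_i$ is $ax\ge\gamma$, then $I_{i-1}$ implies $ax\ge\gamma-1$.

We claim that $I_i$ holds on $P(A)^{(2i+2d)}\cap F$ for every $d$-dimensional face $F$ of the cube. This is clear if $i=0$ or $d=0$. Otherwise put $Q=P(A)^{(2i+2d-2)}\cap F$, and let $x_j$ be a coordinate that is not fixed on $F$.

By induction, $ax\ge\gamma-1$ holds on $Q$, and $ax\ge\gamma$ holds at the points of $Q$ with $x_j\in\{0,1\}$. Thus $0<x_j<1$ on the face $Q\cap\{ax=\gamma-1\}$, and this face has empty closure. By Fact 4, $ax>\gamma-1$ on $Q'$. Hence $ax\ge\gamma$ on $Q^{(2)}$, and another use of Fact 4 proves the claim. ▌

For quadratic lower bounds we follow a point as it moves toward $P_I(A)$, which is the method of [15]. Given $x^*\in P_I(A)$ and a column $j$, put

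$$x(\varepsilon)=x^*-\varepsilon e_j,\qquad g(a)=ax^*-\min\{ax\mid x\in P_I(A)\}.$$

For $0<\delta\le1/3$, call $(x^*,j)$ a *$(\delta,k)$-resistant pair* if

(a) $x(\varepsilon)\in P(A)\setminus P_I(A)$ for $0<\varepsilon\le\delta$; and

(b) $g(a)\ge\delta\min\{a_j,k\}$ for every integer vector $a$ with $1\le a_j\le2^{\delta k}$.

**Lemma 2.3.** *Let $\delta$ be fixed and $k$ sufficiently large. If $A$ has a $(\delta,k)$-resistant pair and $K\le2^{\delta k/4}$, then $P_K(A)$ has rank at least $\delta^2k^2/10$.*

*Proof.* Put $\varepsilon_0=2^{-\delta k/2}$, and consider a valid inequality with normal $a$ that is used to define $P_K(A)$. If $a_j\le0$, it holds at $x(\varepsilon_0)$. If $a_j\ge1$, it also holds there, because $\varepsilon_0a_j\le\delta\le g(a)$. Thus $x(\varepsilon_0)\in P_K(A)$.

Now let $Q\supseteq P_I(A)$ be a rational polytope containing $x(\varepsilon)$, where $k2^{-\delta k}\le\varepsilon\le\delta$. We show that $x(\varepsilon')\in Q'$ for $\varepsilon'=(1-1/(\delta k))\varepsilon$.

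Take a cut $ax\ge\lceil\beta\rceil$ for $Q$. It is valid for $P_I(A)$, so it holds at $x(\varepsilon')$ if $\varepsilon a_j\le g(a)$. Suppose that $\varepsilon a_j>g(a)$. Then $\varepsilon a_j\ge\delta k$. Indeed, this follows from (b) and $\varepsilon\le\delta$ when $a_j\le2^{\delta k}$, and from the lower bound on $\varepsilon$ otherwise. Therefore

$$\lceil\beta\rceil<ax(\varepsilon)+1\le ax(\varepsilon)+\frac{\varepsilon a_j}{\delta k}=ax(\varepsilon').$$

After $i\le\delta^2k^2/10$ rounds, the parameter is still at least $\varepsilon_0e^{-2i/(\delta k)}\ge k2^{-\delta k}$. So the argument applies in each of these rounds, and by (a) the surviving point lies outside $P_I(A)$. ▌

## 3. A Class of Nearly Acyclic Graphs

We first need a sequence of ternary digits that no small integer can follow with few errors.

**Lemma 3.1.** *There is $\delta_0>0$ such that for every large $k$ some $b\in\{0,1\}^k$ has the following property. If $S_0,\dots,S_k$ and $T_0,\dots,T_k$ are integers with $T_0=0$ and $1\le S_0\le2^{\delta_0k}$, then*

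$$D:=\sum_{i=1}^k\bigl(|S_i-S_{i-1}|+|3T_i-T_{i-1}-b_iS_{i-1}|\bigr)\ge\delta_0\min\{S_0,k\}.$$

*Proof.* Let $\delta_0\le1/10$, and suppose that the inequality fails for $b$ and some $S_i,T_i$. Put

$$f_i=S_i-S_{i-1},\qquad h_i=3T_i-T_{i-1}-b_iS_{i-1}.$$

We have $|3T_i-T_{i-1}-b_iS_0|\le D$, and hence $-D/2\le T_i\le(S_0+D)/2$ by induction. Since $D\le S_0/10$, it follows that $3T_i\le0.65S_0$ if $b_i=0$, and $3T_i\ge0.85S_0$ if $b_i=1$.

Thus $T_i$ and $S_0$ determine $b_i$. Working backward from $T_k$, we recover all of $b$ from $(S_0,T_k,f,h)$. The number of such tuples is at most

$$2^{\delta_0k}\cdot2^{\delta_0k+1}\cdot2^{\delta_0k}\binom{2k+\lfloor\delta_0k\rfloor}{\lfloor\delta_0k\rfloor}.$$

For small $\delta_0$ this is less than $2^k$, so some $b$ never fails. ▌

Fix such a $b$. We define a graph $\Gamma_k$, starting from a path $p_0,\dots,p_k$ called the *spine*. Attach leaves as follows:

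- $s_i$ to $p_i$, for $0\le i\le k$;
- $t_i^1,t_i^2,t_i^3$ to $p_i$, and $w_i$ to $p_{i-1}$, for $1\le i\le k$.

Each spine vertex has at most five leaves. For $1\le i\le k$ and $0\le q\le5$, we choose a set $L_{iq}$ of leaves at $p_{i-1}$ and a set $R_{iq}$ of leaves at $p_i$:

| $q$ | $L_{iq}$ | $R_{iq}$ |
|---|---|---|
| 0 | empty | empty |
| 1, 2, 3 | $w_i$ | $t_i^q$ |
| 4 | $s_{i-1}$ | $s_i$ |
| 5 | $t_{i-1}^1$ (if $i>1$), $s_{i-1}$ (if $b_i=1$) | $t_i^1,t_i^2,t_i^3$ |

A *state* is a pair $\sigma=(q,j)$ with $0\le q\le5$ and $0\le j\le2$, so there are 18 states. The vertices *active* in $\sigma$ are $p_{i-1}$, $p_i$ and the leaves in $L_{iq}\cup R_{iq}$, for all $1\le i\le k$ with $i\equiv j\pmod3$. They induce disjoint double stars, one for each such $i$.

To complete $\Gamma_k$, add a clique of 18 vertices $z_\sigma$. Join $z_\sigma$ to every spine vertex and leaf that is not active in $\sigma$.

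Choose a random stable set as follows. Pick $\sigma$ uniformly and take $z_\sigma$. In each double star of $\sigma$, take $\{p_{i-1}\}\cup R_{iq}$ or $\{p_i\}\cup L_{iq}$, each with probability $1/2$. Let $y^*$ be the expected incidence vector.

We write $\mathrm{STAB}(\Gamma_k)$ for the stable set polytope. Its edge relaxation $\mathrm{FRAC}(\Gamma_k)$ is defined by $0\le y\le1$ and $y_u+y_v\le1$ for all edges $uv$.

**Theorem 3.2.** *Let $\delta=\delta_0/360$. Then*

*(i) $y^*+\varepsilon e_{s_0}\in\mathrm{FRAC}(\Gamma_k)\setminus\mathrm{STAB}(\Gamma_k)$ for $0<\varepsilon\le\delta$;*

*(ii) every integer vector $a$ with $1\le a(s_0)\le2^{\delta k}$ satisfies*

$$\max\{ay\mid y\in\mathrm{STAB}(\Gamma_k)\}-ay^*\ge\delta\min\{a(s_0),k\}.$$

*Proof.* (i) Every coordinate of $y^*$ is at most $1/2$. The leaf $s_0$ is active in at most two states, so $y^*(s_0)\le1/18$. Hence the point lies in $\mathrm{FRAC}(\Gamma_k)$.

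Define $\tau_0=0$ and $3\tau_i=\tau_{i-1}+b_i$, so that $0\le\tau_i\le1/2$. Assign the weights

$$c(s_i)=1,\qquad c(w_i)=c(t_i^q)=\tau_i,\qquad c(p_i)=2,\qquad c(z_\sigma)=0.$$

Then $c(L_{iq})=c(R_{iq})\le3/2$ for all $i,q$. Both of our choices in a double star therefore have maximum weight in it. If $B_\sigma$ is the maximum weight of a stable set containing $z_\sigma$, it follows that $cy^*=\sum_\sigma B_\sigma/18$.

Suppose $y^*+\varepsilon e_{s_0}$ is a convex combination of stable sets. Its 18 clique coordinates all equal $1/18$, so each of these sets contains exactly one $z_\sigma$. Its weight is then at most $\sum_\sigma B_\sigma/18$. But its weight is $cy^*+\varepsilon$, a contradiction.

(ii) Put $\Delta_i=a(p_{i-1})-a(p_i)$ and $\rho_{iq}=a(R_{iq})-a(L_{iq})$, so that $\rho_{i0}=0$. Taking the better choice in every double star, and averaging over the states, shows that the left-hand side in (ii) is at least

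$$\frac1{36}\sum_{i=1}^k\sum_{q=0}^5|\Delta_i+\rho_{iq}|\ \ge\ \frac1{180}\sum_{i=1}^k\sum_{q=1}^5|\rho_{iq}|.$$

Here we used $|\rho_{iq}|\le|\Delta_i+\rho_{iq}|+|\Delta_i|$.

Set $S_i=a(s_i)$, $T_0=0$ and $T_i=a(t_i^1)$. Then

$$S_i-S_{i-1}=\rho_{i4},\qquad 3T_i-T_{i-1}-b_iS_{i-1}=\rho_{i5}+2\rho_{i1}-\rho_{i2}-\rho_{i3}.$$

So the left-hand side in (ii) is at least $D/360$, and Lemma 3.1 applies. ▌

**Example 3.1.** If $b$ begins with $1,0,1$, then $\tau_1=1/3$, $\tau_2=1/9$ and $\tau_3=10/27$. An integer vector with $\rho_{iq}=0$ for all $i\le3$ and all $q$ must therefore have $a(s_0)$ divisible by 27. Lemma 3.1 is the version of this divisibility that survives a linear number of errors. ▌

## 4. Sparse Matrices

**Theorem 4.1.** *Fix $r\ge2$ and $\lambda>0$, and let each $r$-set of columns be a row of $A$ independently with the probability (1.1).*

*(i) If $\lambda<1$, then whp $P(A)$ has rank at most 1.*

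*(ii) If $\lambda>1$, there is $\gamma=\gamma(r,\lambda)>0$ such that whp $P_K(A)$ has rank at least $\gamma n^2$ for every $K\le2^{\gamma n}$. In particular, whp $P(A)$ has rank $\Theta(n^2)$, and some facet of $P_I(A)$ has a coefficient greater than $2^{\gamma n}$.*

We need two lemmas. A *path* in $A$ consists of distinct columns $j_0,\dots,j_\ell$, called *joints*, and $\ell$ rows. The $i$-th row consists of $j_{i-1}$, $j_i$ and $r-2$ *fillers* that belong to no other row of the path. The path is *induced* if the union of its rows contains no other row of $A$.

For $r=2$ the following lemma is known [18]. We give a proof by depth-first search, in the manner of [13].

**Lemma 4.2.** *If $\lambda$ tends to a constant greater than 1, then whp $A$ has an induced path of length $\Omega(n)$.*

*Proof.* We maintain a set $X$ of touched columns and a forest of *nodes*, which are disjoint sets of $r-1$ touched columns. Whenever no node is waiting, we take $r-1$ untouched columns as a new root and add them to $X$.

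To process a node, reveal all rows that meet it and have not been revealed before. Call the node *good* if each row found has exactly one column in $X$, and these rows are disjoint outside $X$. In that case the sets $e\setminus X$, for the rows $e$ found, become its children, up to a maximum of $C$ children. Other nodes have no children. In either case we then add the columns of all rows found to $X$. We process $\lfloor\theta n\rfloor$ nodes in depth-first order. The constants $C$ and $\theta$ are chosen below.

The total number of rows found is dominated by a binomial variable of mean at most $\lambda\theta n$. So whp $|X|=O(\theta n)$ throughout. While this bound holds, and conditionally on the past:

- the number of rows found with exactly one column in $X$ is binomial with mean $\lambda-O(\theta)-o(1)$;
- the node is good with probability $1-O(\theta)-o(1)$.

Choose $C$ large and then $\theta$ small. The conditional expected number of children then exceeds 1 by a positive constant. By Azuma's inequality, whp $\Omega(n)$ nodes are waiting at the end. They are all children of nodes on one branch. Hence there is a branch $v_1,\dots,v_\ell$ of good nodes, starting at a root, with $\ell=\Omega(n)$.

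For $i\ge2$, let $e_i$ be the row that created $v_i$. These rows form a path. Consider any row $f\subseteq v_1\cup\dots\cup v_\ell$. It was revealed when one of the good nodes $v_i$ was processed. Thus some column of $f$ was first touched by $f$, and by no other row at that step. This column lies in some $v_h$ with $h\ge2$, so it was first touched by $e_h$. Hence $f=e_h$, and the path is induced. ▌

Let $\lambda>1$. Reserve a set $W$ of $\Omega(n)$ columns, small enough that Lemma 4.2 still applies to the rows avoiding $W$. Reveal only those rows, and fix an induced path of linear length among them.

Divide the first half of the path into 18 *hubs*, one for each state $\sigma$. Each hub is an interval of $\Omega(n)$ joints and is followed by one unused joint. The even joints of a hub form its *positive side*, and the odd joints form its *negative side*. A *type* is a subset of these 36 sides.

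Let $j$ be a joint in the second half of the path. A *pendant* of type $S$ at $j$ consists of a *center* $u\in W$ and $|S|+1$ rows of $A$ with the following properties.

- Each row consists of $u$, one joint, and $r-2$ fillers from $W$. All these fillers are distinct.
- One row contains $j$. For each side in $S$, one row contains a joint of that side.
- No other row of $A$ contains $u$ or any of these fillers.

Divide the second half of the path into *blocks* of $10\cdot2^{36}$ consecutive joints. Prescribe a type for each joint of a block, so that every type occurs five times at even joints and five times at odd joints. A block is *complete* if each of its joints has a pendant of the prescribed type.

**Lemma 4.3.** *Whp there are $\Omega(n)$ complete blocks.*

*Proof.* The $r$-sets meeting $W$ are still unrevealed. Fix a block, and let $e$ be the total number of rows in its prescribed pendants. This is a constant.

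A pendant of type $S$ requires a center, $(|S|+1)(r-2)$ fillers and $|S|$ hub joints, for a total of $(|S|+1)(r-1)$ free choices. So there are $\Omega(n^{(r-1)e})$ candidate systems of rows for the pendants of the block.

For a given candidate, consider the $r$-sets that meet $W$ and contain a joint of the block, or a center or filler of the candidate. The probability that exactly the candidate's rows are present among them is at least

$$p^e(1-p)^{O(n^{r-1})}=\Omega(n^{-(r-1)e}).$$

These events are mutually exclusive. Hence the block is complete with probability $\Omega(1)$, and the number $Y$ of complete blocks has mean $\Omega(n)$.

Each column of $W$ belongs to at most one pendant. Adding or deleting one row therefore changes $Y$ by at most $r$. The Efron–Stein inequality gives $\operatorname{Var}Y\le r^2p\binom nr=O(n)$, and Chebyshev's inequality finishes the proof. ▌

*Proof of Theorem 4.1.* (i) Whp each component of the row-column incidence graph contains at most one cycle [16], [12]. In the rows of such a cycle, every column occurs at most twice. By Fact 5, these rows alone give rank at most 1.

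The remaining rows can be added one at a time, each sharing at most one column with the earlier ones. When two 0-1 polytopes share at most one coordinate, their combined descriptions define an integral polytope: match convex decompositions according to the value of that coordinate. So the rank remains at most 1.

(ii) We realize $\mathrm{FRAC}(\Gamma_k)$, with $k=\Omega(n)$, as a face of $P(A)$. Representing a vertex by a tree of tight rows is the familiar device of stretching a vertex (see [14]).

We assign to each column one of the expressions $0$, $1$, $1-y_v$ or $y_v$, where $v$ is a vertex of $\Gamma_k$. A column assigned $1-y_v$ is *positive for $v$*, and one assigned $y_v$ is *negative for $v$*.

*Hubs.* The joints on the positive side of hub $\sigma$ are positive for $z_\sigma$. Those on its negative side are negative for $z_\sigma$.

*Spine.* Set the first complete block aside, and select every second one among the later complete blocks. Cut the path through the selected blocks into consecutive intervals $J_0,\dots,J_k$, each containing one selected block and an odd number of joints. The skipped blocks leave room to adjust parities. The joints of $J_i$ are alternately positive and negative for $p_i$, beginning and ending with a positive one. The row between $J_{i-1}$ and $J_i$ then represents the edge $p_{i-1}p_i$.

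*Leaves.* For each leaf $v$ at $p_i$, use a new pendant at a positive joint of the selected block in $J_i$. Its type consists of the positive sides of the hubs $\sigma$ for which $z_\sigma$ is adjacent to $v$. Its center is positive for $v$.

*Edges $z_\sigma p_i$.* Use a pendant at a positive joint of the same block, whose type consists of the negative side of hub $\sigma$ alone. Its center is positive for $z_\sigma$.

*Edges $z_\sigma z_{\sigma'}$.* Use a pendant from the block set aside. Its type consists of the negative side of hub $\sigma$ and the positive side of hub $\sigma'$. Its center is positive for $z_\sigma$. We do not use its row to the block.

Assign 0 to the fillers of all rows used, including the path rows within the hubs and within $J_0\cup\dots\cup J_k$. Assign 1 to all remaining columns. This defines an affine map $\varphi$ from $y$-space to $x$-space.

The path is induced, and the centers and fillers of pendants lie in no other rows. Therefore every row of $A$ is of one of three kinds:

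- it contains a column assigned 1;
- it becomes the identity $(1-y_v)+y_v=1$, in which case we call it *tight*;
- it becomes $(1-y_u)+(1-y_v)\ge1$ for an edge $uv$ of $\Gamma_k$.

Every edge of $\Gamma_k$ occurs, and the columns representing any one vertex are connected by tight rows.

Consequently $\varphi$ maps $\mathrm{FRAC}(\Gamma_k)$ bijectively onto the face of $P(A)$ on which the tight rows hold with equality and the constant columns have their assigned values. The covers in this face are exactly the images of the stable sets. Hence $\varphi(y)\in P_I(A)$ if and only if $y\in\mathrm{STAB}(\Gamma_k)$.

Let $x^*=\varphi(y^*)$, and let $j$ be the unique column representing $s_0$. Then $\varphi(y^*+\varepsilon e_{s_0})=x^*-\varepsilon e_j$. For an integer vector $a$ we have $a\varphi(y)=\text{constant}-a'y$, where $a'$ is integer and $a'(s_0)=a_j$. By Theorem 3.2, $(x^*,j)$ is a $(\delta,k)$-resistant pair.

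Lemma 2.3 now gives the lower bound, and Fact 3 gives the upper bound. The assertion about facets follows from $P_K(A)\ne P_I(A)$. ▌

## 5. Dense Matrices

**Theorem 5.1.** *Fix $\eta>0$, and let $A$ be a uniformly random $n\times n$ 0-1 matrix. Whp*

*(i) the rank of $P(A)$ is at least $n^{1-\eta}$ and is $O(n\log^2n)$;*

*(ii) the largest facet coefficient of $P_I(A)$ is at least $2^{n^{1-\eta}}$ and at most $n!$.*

*Proof of the upper bounds.* Whp every row has at least two ones. Facet coefficients are bounded by determinants of $\{0,\pm1\}$ matrices of order $n-1$, hence by $n!$. They are nonnegative, except in the facets $x_j\le1$.

A minimal cover with $s$ columns yields an $s\times s$ permutation submatrix. The expected number of these is at most $n^{2s}2^{-s^2}$, which tends to 0 for $s=\lceil3\log_2n\rceil$. So whp all minimal covers have $O(\log n)$ columns. Apply Lemma 2.2 with $B=O(n\log n)$. ▌

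For the lower bounds we construct a face along which certain differences of coefficients double $n^{1-\eta}$ times. The face has optimal covers of two kinds. Some impose an equation on three columns. The others impose an equation on two columns, and we use them as wires between the equations of the first kind.

Fix an odd integer $w$ such that $\varepsilon=1/(w+2)$ is less than both $1/100$ and $\eta/6$. Put

$$\theta=\frac{\sqrt5-1}2,\qquad Z=3\theta+3\theta^2+\theta^3,\qquad \omega=\frac Z{8\theta^{3/2}}.$$

Then $\ln(1/\omega)=0.1832\ldots$. Let $t$ be the least even integer with $\omega^t\le n^{-2+4\varepsilon}$. For large $n$ we have $10.6\ln n\le t\le11\ln n$. Finally, put $\mu=\lfloor n^{1-3\varepsilon}\rfloor$.

The next lemma supplies the equations on three columns. Its isolation step is reminiscent of the pruning of triples in [7].

**Lemma 5.2.** *Take three families, each consisting of $\mu$ uniformly random $t/2$-subsets of a $t$-set, all independent. Call a triple, with one member from each family, covering if its union is the whole set. Whp there are $n^{1-5\varepsilon-o(1)}$ disjoint covering triples whose members form no other covering triple.*

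*Proof.* Give each nonzero pattern $\xi\in\{0,1\}^3$ the probability $\theta^{|\xi|}/Z$, and draw $t$ patterns independently. Every outcome that describes a covering triple of $t/2$-sets has probability $\theta^{3t/2}/Z^t$. So there are at most $Z^t\theta^{-3t/2}$ such triples. Dividing by $\binom t{t/2}^3$, we find that a random triple is covering with probability at most $\omega^tt^{O(1)}$.

Let $h=\lfloor t\theta/Z\rfloor$, so that $h\ge0.19t$ for large $n$. Call a triple *typical* if it has

- each pattern of weight one $h$ times,
- each pattern of weight two $t/2-2h$ times, and
- the pattern of weight three $3h-t/2$ times.

These counts sum to $t$ and give sets of size $t/2$. Since $\theta^2+\theta=1$, they are within $O(1)$ of the expected counts under the distribution above. By Stirling's formula, a random triple is typical with probability at least $\omega^tt^{-O(1)}$. The expected number of typical triples is thus at least $n^{1-5\varepsilon-o(1)}$.

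Condition on a given triple being typical. By symmetry, the expected number of covering triples sharing exactly one member with it is at most $3\mu^2\omega^tt^{O(1)}=o(1)$. If a covering triple shares two members with it, the third member must contain $h$ prescribed elements. The expected number of these triples is at most $3\mu2^{-h}=o(1)$.

Hence the expected number of covering triples that meet no other covering triple is at least $n^{1-5\varepsilon-o(1)}$. The maximum size of a collection as in the lemma changes by at most 1 when one of the $3\mu$ sets changes. Its mean is much larger than $\sqrt\mu$, so McDiarmid's inequality completes the proof. ▌

*Proof of the lower bounds in Theorem 5.1.* Each selection below succeeds whp.

*Step 1. Classes and control rows.* We will select columns belonging to a constant number of *classes*:

- the classes $U$, $V^1$, $V^2$ and $H$;
- for $\kappa=1,2$, the classes $W_1^\kappa,\dots,W_w^\kappa$, where we also write $W_0^\kappa=U$ and $W_{w+1}^\kappa=V^\kappa$;
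- for each *link* $(\kappa,j)$, with $\kappa=1,2$ and $0\le j\le w$, a further $q=30(w+2)$ *switch* classes.

The class $H$ and the switch classes will receive one column each.

A *scheme* is one of the following sets of classes: either $\{H,U,V^1,V^2\}$, or $\{W_j^\kappa,W_{j+1}^\kappa\}$ together with the switch classes of the link $(\kappa,j)$.

For every set $\mathcal K$ of classes that meets all schemes, designate one row of $A$ as a *control row*. A selected column must have a 1 in this row exactly when its class is in $\mathcal K$. A set of selected columns then covers all control rows if and only if its classes include a scheme.

The number of control rows is constant. We can therefore reserve, for each class, $\Omega(n)$ columns with the required entries in these rows. We also reserve $\Omega(n)$ columns that vanish on them. All these reservoirs are disjoint, and their other entries remain independent.

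*Step 2. Removing rows.* Split the last reservoir into $O(\log n)$ equal parts, one for each of the following choices. If $m>5.9t$ non-control rows remain, choose a column with exactly $\lceil m/2\rceil$ zeros in them. A column qualifies with probability $\Omega(n^{-1/2})$. Fix its variable at 1 and discard the rows it covers. We end with $2.95t\le m\le5.9t$.

There is an integer $m'$ with $m'/m\in[0.42,0.58]$ and $t/m'\in[0.4,0.6]$. By the entropy estimate for binomial coefficients, a column has exactly $m'$ zeros in the $m$ rows with probability at least

$$\frac{e^{-0.013m}}{m+1}\ge n^{-0.9}.$$

Fix one such column at 1, leaving $m'\le27.5\ln n$ rows.

Similarly, a column has exactly $t$ zeros in these $m'$ rows with probability at least $e^{-0.021m'}/(m'+1)\ge n^{-0.9}$. Select one such column for the class $H$, and let $Q$ be the set of $t$ rows it misses.

Let $\ell$ be the largest even integer not exceeding $\varepsilon\log_2n$. The column of $H$ covers at least $7\ln n$ of the $m'$ rows. Among these, choose $2w$ disjoint *groups* of $\ell$ rows each, numbered $1,\dots,2w$.

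A *letter* is a 0-1 vector of length $\ell$ with $\ell/2$ ones. The number of letters is $\zeta=n^{\varepsilon-o(1)}$. Two letters cover a group exactly when they are complementary. For $0\le j\le w$, *window* $j$ consists of the groups $j+1,\dots,j+w$.

Any prescription of at most $(w+1)\ell$ entries is met by a random column with probability at least $n^{-1+\varepsilon}$. A union bound therefore gives the following.

$(*)$ *In the reservoirs of the switch classes and of $W_1^\kappa,\dots,W_w^\kappa$, every 0-1 pattern occurs on every designated set of at most $(w+1)\ell$ remaining rows.*

Only a constant number of row sets will be designated. For the link $(\kappa,j)$, split the remaining rows outside window $j$ into $q$ parts of size at most $\ell$. For each part, use $(*)$ to select a switch column that is 1 on this part and 0 on window $j$. Together, the switches of the link cover exactly those of the $m'$ rows that lie outside window $j$.

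*Step 3. Triples.* From each of the reservoirs for $U$, $V^1$ and $V^2$, take $\mu$ columns that have exactly half ones in $Q$ and in each group. A fraction $(\log n)^{-O(1)}$ of the columns qualify, which is enough. Their restrictions to $Q$ and to the groups are independent and uniform.

Lemma 5.2 gives $n^{1-5\varepsilon-o(1)}$ disjoint triples that cover $Q$ and form no other triple covering $Q$. The *word* of a column from $U$ is its sequence of letters in window 0. The word of a column from $V^\kappa$ is its sequence of letters in window $w$. These words are still independent and uniform.

*Step 4. Wires.* Reveal the words of the columns from $U$. Since $\mu/\zeta^w=n^{-\varepsilon+o(1)}$, we lose only a fraction $o(1)$ of the triples by discarding those in which this word is repeated. By Chernoff's bound, we may also assume the following: for $1\le j\le w$, at most $\zeta^jn^{-\varepsilon/2}$ of these words share any given suffix of length $w-j$.

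Now examine the remaining triples in order, revealing their other two words, and accept the first one. Suppose that $(u_i,v_i^1,v_i^2)$ is the last triple accepted, and that $(u,v^1,v^2)$ is being examined. For $\kappa=1,2$, form a string $z_i^\kappa$ of $2w$ letters by concatenating the words of $u_i$ and $v^\kappa$. Accept the new triple if, for both values of $\kappa$,

- $z_i^\kappa$ differs in every window from each earlier string $z_{i'}^\kappa$, and
- the word of $v^\kappa$ differs from that of $v_1^\kappa$.

There is no collision in window 0. A collision in window $j\ge1$ requires an earlier word from $U$ with the same suffix of length $w-j$, together with agreement in $j$ fresh random letters. This has probability at most $n^{-\varepsilon/2}$. So each triple is accepted with conditional probability $1-o(1)$. We obtain triples $(u_i,v_i^1,v_i^2)$ for $1\le i\le\nu$, where $\nu\ge n^{1-5\varepsilon-o(1)}$. Their columns are the selected members of $U$, $V^1$ and $V^2$.

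For $i<\nu$, $\kappa=1,2$ and $1\le j\le w$, use $(*)$ to select a column $u_{ij}^\kappa$ of class $W_j^\kappa$. On the groups $j,\dots,j+w$ it is to carry the letters of $z_i^\kappa$ if $j$ is even, and their complements if $j$ is odd. Put $u_{i0}^\kappa=u_i$ and $u_{i,w+1}^\kappa=v_{i+1}^\kappa$. Since $w+1$ is even, these two columns follow the same rule on windows 0 and $w$, respectively.

By the acceptance conditions, a selected column of $W_j^\kappa$ and one of $W_{j+1}^\kappa$ cover window $j$ if and only if they are $u_{ij}^\kappa$ and $u_{i,j+1}^\kappa$ for the same $i$.

*Step 5. The face.* Fix at 0 all columns that have been neither selected nor fixed at 1. Give each switch column the base cost $2/q$, and every other selected column the base cost 1.

Every scheme has base cost 4. By Step 1, a cover has base cost at least 4, with equality only if its selected columns consist of one column from each class of a scheme. By Steps 2–4, the covers of base cost 4 are exactly the following, apart from the fixed columns:

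- the column of $H$, together with a triple $u_i,v_i^1,v_i^2$;
- the switches of a link $(\kappa,j)$, together with a pair $u_{ij}^\kappa,u_{i,j+1}^\kappa$.

Call this family $\mathcal T$. Define $\pi$ to be zero on the switches and on $H$, and put

$$\pi(u_i)=(-2)^i,\qquad \pi(v_i^\kappa)=(-2)^{i-1},\qquad \pi(u_{ij}^\kappa)=(-1)^j(-2)^i.$$

Then $\pi$ sums to zero on every member of $\mathcal T$. Let $c$ be $\pi$ plus a large multiple of the base cost. Extend $c$ to the fixed columns by sufficiently large costs, negative for those fixed at 1 and positive for those fixed at 0. The covers minimizing $c$ are then exactly those of $\mathcal T$.

Let $\alpha$ be any vector that is constant on $\mathcal T$. For each link, $\alpha(u_{ij}^\kappa)+\alpha(u_{i,j+1}^\kappa)$ is independent of $i$. Taking the alternating sum over $j$ shows that $\alpha(v_{i+1}^\kappa)-\alpha(u_i)$ is independent of $i$. The triples then show that $\alpha(u_{i+1})+2\alpha(u_i)$ is independent of $i$. Therefore

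$$\alpha(u_\nu)-\alpha(u_{\nu-1})=(-2)^{\nu-2}\bigl(\alpha(u_2)-\alpha(u_1)\bigr). \tag{5.1}$$

Take any description of $P_I(A)$ by integer inequalities. By linear programming duality, $c$ is a nonnegative combination of the normals of inequalities that are tight on all of $\mathcal T$. Since $c(u_2)\ne c(u_1)$, one of these normals has $\alpha(u_2)\ne\alpha(u_1)$. By (5.1), it has a coefficient of absolute value at least $2^{\nu-3}$.

Applied to the description by facets, this proves the lower bound in (ii). By Lemma 2.1, it also shows that the rank of $P(A)$ is at least $(\nu-3)/\log_2n$, which exceeds $n^{1-\eta}$ for large $n$. ▌
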